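# The Price of Strategy-Proofness for Multi-Facility Location under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic strategy-proof mechanisms for locating $K$ facilities have poor worst-case guarantees. This led Golowich, Narasimhan and Parkes [2018] to minimize expected social cost instead, using neural networks. We ask how close to the optimum one can come in expectation. For every product distribution on the line and any number of agents, we give an exactly strategy-proof mechanism that is within a factor $\exp(O(\sqrt{\log K}))$ of the expected optimum and opens at most $K$ facilities with probability $0.99$. This factor is tight up to the constant in the exponent, even for i.i.d. agents. For densities bounded above and below, we obtain a constant factor without ever exceeding $K$ facilities. Continuous networks cannot match these results: with $K+1$ uniformly distributed agents, every continuous mechanism with small regret loses a factor $\Omega(K/\log^2K)$.

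## 1 Introduction

A planner who places public facilities must often ask people where they live, and cannot use payments to keep the answers honest. For one facility on a line this costs nothing, since the median is both optimal and strategy-proof [Moulin, 1980]. For two facilities, the best worst-case ratio of a deterministic strategy-proof mechanism is $n-2$, where $n$ is the number of agents. For three or more, no anonymous mechanism of this kind has a bounded ratio [Procaccia and Tennenholtz, 2013; Fotakis and Tzamos, 2014].

Golowich et al. [2018] responded by assuming a distribution over the agents' peaks. They trained two networks, MoulinNet and RegretNet-nm, to minimize expected social cost. For uniform peaks, both performed about as well as the best percentile rule. Their work leaves two questions. Does the move to expected cost remove the worst-case barrier? And do the networks search a space that contains near-optimal mechanisms?

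We make the following contributions:

- For every product distribution, we give a deterministic, anonymous, strategy-proof mechanism with ratio $\exp(O(\sqrt{\log K}))$, independent of $n$ (Section 3). It exceeds $K$ facilities with probability at most any fixed $\delta>0$, and remains strategy-proof if the excess facilities are discarded.
- We prove a lower bound of $\exp(\Omega(\sqrt{\log K}))$ for i.i.d. agents, even if the budget may be exceeded half of the time (Section 4).
- For densities bounded above and below, we give a prior-independent mechanism that always respects the budget and has a constant ratio for all $n$ and $K$ (Section 5).
- For uniform peaks and $n=K+1$, we show that a continuous mechanism either has ratio $\Omega(K/\log^2K)$ or has regret comparable to the optimal cost (Section 6). This covers all generalized median rules, and RegretNet-nm at any depth and width.

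We do not settle whether a ratio depending only on $K$ is possible for *every* product distribution when cost is measured in expectation and the budget is also never exceeded. With a hard budget, our general guarantee holds with high probability.

### 1.1 Related Work

Sui et al. [2013] introduced percentile rules and optimized them for a prior. Auricchio and Zhang [2024] showed that a suitable percentile rule is asymptotically optimal for a fixed smooth distribution and fixed $K$, as $n\to\infty$. Their bounds for finite $n$ depend on the distribution. Thach et al. [2025] used language models to search for mechanisms, and tested incentives empirically. We know of no earlier guarantee for deterministic strategy-proof multi-facility mechanisms that is uniform over $n$ and over product distributions.

Randomized mechanisms that are strategy-proof in expectation achieve constant worst-case ratios for $K=2$ [Lu *et al.*, 2010], for $K=3$ [Aziz *et al.*, 2026; Jia, 2026], and for $n=K+1$ [Fotakis and Tzamos, 2016]. Our results concern deterministic mechanisms.

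We borrow several tools. Section 3 uses a greedy selection in the style of Mettu and Plaxton [2003], randomly shifted grids [Arora, 1998], and a Lagrangian relaxation of the budget [Jain and Vazirani, 2001]. Section 5 adapts clock auctions [Milgrom and Segal, 2020], with distance in the role of burnt money [Hartline and Roughgarden, 2008]. As in Lu et al. [2010] and Aziz et al. [2026], some agents serve as anchors. Both lower bounds use option sets [Barberà and Peleg, 1990] and their holes [Lu *et al.*, 2010; Fotakis and Tzamos, 2014].

## 2 Preliminaries

There are $n>K$ agents, with peaks $x=(x_1,\dots,x_n)\in[0,1]^n$ drawn from $\mathcal D=\prod_i\mathcal D_i$. A *mechanism* is a measurable map $f$ from reported peaks to a nonempty finite set of facilities. It is a *$K$-facility mechanism* if $|f(x)|\le K$ for all $x$. Agent $i$ has cost $\operatorname{dist}(x_i,f(x))$, and the social cost $\mathrm{SC}(f)$ is the sum of these costs. Let $\mathrm{OPT}(x)$ be the least social cost of any $K$ facilities, ignoring incentives. Our benchmark is
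$$T=\mathbb E[\mathrm{OPT}(x)].$$

**Definition 1** (Strategy-proofness and regret). *The option set of agent $i$ is $O_i(x_{-i})=\bigcup_{z\in[0,1]}f(z,x_{-i})$. Her regret at $x$ is*
$$\operatorname{dist}(x_i,f(x))-\operatorname{dist}(x_i,O_i(x_{-i})),$$
*and $\mathrm{rgt}_i(f)$ denotes its expectation. A mechanism is strategy-proof if every agent has zero regret at every profile.*

Given $K$ facilities, assign each agent to a nearest one, and *match* each facility that is used to its closest assigned agent. At least $n-K$ agents are unmatched. Let $\gamma_i=\min_{j\ne i}|x_i-x_j|$. By the triangle inequality,
$$\text{an unmatched agent } i \text{ has cost at least } \gamma_i/2. \tag{1}$$

We write $|I|$ for the length of an interval, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## 3 Menu Mechanisms for Product Distributions

Our main result places no restriction on the marginals $\mathcal D_i$.

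**Theorem 1.** *There is a constant $C$ such that, for all $K\ge2$, all $\delta\in(0,1/2]$ and every product distribution, some anonymous strategy-proof mechanism $f$ satisfies*
$$\mathbb E[\mathrm{SC}(f)]\le\rho T\qquad\text{and}\qquad\Pr[\,|f(x)|>K\,]\le\delta,$$
*where*
$$\rho=C\delta^{-3}\ln^2(K/\delta)\,\exp\!\Big(2\sqrt{\ln K\cdot\ln(C/\delta)}\Big).$$
*Keeping only the $K$ leftmost facilities of $f$ gives a strategy-proof $K$-facility mechanism whose social cost is at most $\rho T/\delta$ with probability at least $1-2\delta$.*

If $T=0$, open a facility at every report. Truncation preserves strategy-proofness, since an unserved agent can only move the facilities farther to her left. From now on we assume $T>0$.

The difficulty is to use $K$ facilities rather than slightly more. Our mechanisms are built on a grid, and each optimal cluster that the grid splits costs an extra facility. We coarsen the grid until either no cluster is likely to be split or the cost becomes large. A large cost turns out to certify that many facilities can be saved cheaply, and these savings pay for the splits.

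### 3.1 Menu Mechanisms

**Definition 2** (Menu mechanism). *Fix a finite set $Z\subset[0,1]$ of posts. The components of $[0,1]\setminus Z$ are cells, and some of them are designated free. (If $Z=\emptyset$, the only cell is free.) The menu consists of the posts and the leftmost report in each occupied free cell. Each agent picks the menu point nearest her report, with ties broken to the left. A facility opens at each picked point.*

**Lemma 1.** *A menu mechanism is strategy-proof, and so is its truncation to the $K$ leftmost facilities.*

*Proof.* Let $p$ be the truthful pick of agent $i$. If $p\ne x_i$, deleting her report leaves the menu unchanged. A new report can add only itself to the menu. If it does, it lies either beyond a post or to the left of the leftmost report in her own cell. So it is no closer to $x_i$ than $p$ is. This proves the first claim, and also the second when $p$ survives truncation.

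Otherwise, let $y<p$ be the $K$-th pick from the left, so that $y<x_i$. Deleting her report preserves all picks to the left of $p$. Now insert any report $z$. If the menu does not change, no pick is lost. If it changes, $z$ is a new pick, and the only pick that can be lost is the former leftmost report of that cell, which exceeds $z$. Thus at least $K$ picks remain in $[0,y]$, and her cost is still at least $x_i-y$. □

### 3.2 The Mechanism at One Scale

Let $\mu=\sum_i\mathcal D_i$ and $M=C_1\ln(K/\delta)$, for a large constant $C_1$. A *scale* is an integer power of two $\ell\ge T/K$. A half-open dyadic interval $I$ is *dense* if
$$|I|\le\ell\qquad\text{and}\qquad\mu(I)\ge M\ell/|I|.$$

There are finitely many dense intervals. Process them from shortest to longest, and *keep* $I$ if its concentric triple $3I$ is disjoint from the triples of those already kept. The *hub* of a kept interval is a median of $\mu$ restricted to it. Let $S$ be the set of hubs. By construction:

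> **(P)** For every dense $I$ there is a kept $I'$ with $|I'|\le|I|$, such that each point of $I$ is within $4|I|$ of each point of $I'$.

Call $t$ *remote* if $\operatorname{dist}(t,S)\ge6\ell$. By (P), no dense interval contains a remote point.

For $\theta\in[0,1)$, let $f_{\ell,\theta}$ be the following menu mechanism. Its posts are the hubs and the remote points of the grid $\ell(\theta+\mathbb Z)$ in $[0,1]$. A cell is free if none of its endpoints is a hub. Three facts follow.

- Every point of a free cell is remote. So the cell contains no grid point, and has length at most $\ell$.
- Every point of a non-free cell is within $7\ell$ of $S$. Otherwise a remote grid point would separate it from the hub that bounds its cell.
- For a point within $2\ell$ of $S$, the nearest menu point is a hub.

Define $g(t)=\operatorname{dist}(t,S)$ if this is at most $7\ell$, and $g(t)=0$ otherwise. Define $h(t,t')=t-t'$ if both points are remote and $0\le t-t'\le\ell$, and $h(t,t')=0$ otherwise. For every $\theta$, the cost of agent $i$ is at most
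$$b_i=g(x_i)+\sum_{j\ne i}h(x_i,x_j).$$
Let $B_\ell(A)=\sum_{i:x_i\in A}b_i$ and $\nu_\ell(A)=\mathbb E[B_\ell(A)]$. Note that $\nu_\ell$ is a measure on $[0,1]$.

**Lemma 2.** *For every interval $A$ and point $t$, we have $\operatorname{Var}B_\ell(A)\lesssim M\ell\,\nu_\ell(A)$ and $\nu_\ell(\{t\})\lesssim M^2\ell$.*

*Proof.* It suffices to bound the variances of the $g$-part and the $h$-part separately. The $g$-terms are independent and lie in $[0,7\ell]$. The $h$-terms lie in $[0,\ell]$, and two of them are independent unless they share an agent. The remote points within $\ell$ of a given point have $\mu$-mass at most $3M$. Hence, given $x_i$ and $x_j$, the $h$-terms involving $i$ or $j$ have expected sum $O(M\ell)$. Summing covariances proves the first bound.

Suppose $0<a=\operatorname{dist}(t,S)\le7\ell$. By (P), the dyadic interval containing $t$ with length in $(a/16,a/8]$ is not dense. So $g(t)\mu(\{t\})\le16M\ell$. If $t$ is remote, then $\mu(\{t\})<M$, and the $h$-terms contribute at most $M\cdot3M\ell$. □

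Call a profile *regular at scale $\ell$* if:

- **(R1)** every kept $I$ contains at least $M\ell/(4|I|)$ peaks on each closed side of its hub;
- **(R2)** every non-dense dyadic $I$ with $|I|\le\ell$ contains fewer than $6M\ell/|I|$ peaks.

**Lemma 3.** *At any given scale, the profile is regular with probability at least $1-\delta$.*

*Proof.* By a Chernoff bound, (R1) fails for a given $I$ with probability at most $2e^{-M/16}\le1/2$. If it holds for $I$, then either $3I$ contains an optimal facility or the agents in $I$ contribute at least $M\ell/4$ to OPT. Taking expectations gives $|S|/2\le K+4T/(M\ell)\le5K$. So (R1) fails with probability at most $20Ke^{-M/16}$.

Consider the dyadic intervals of length $r=2^{-j}\ell$. At most $3K+\mathrm{OPT}/r$ of them are occupied, and $I$ is occupied with probability at least $\min(1,\mu(I))/2$. Hence $\sum_I\min(1,\mu(I))\le8K2^j$. With $k=6M2^j$, a non-dense $I$ violates (R2) with probability at most
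$$(e\mu(I)/k)^k\le\min(1,\mu(I))\,2^{-k}.$$
Summing over $I$ and $j\ge0$ proves the lemma when $C_1$ is large. □

### 3.3 Facility Count and Social Cost

A *clustering* of an interval $A$ partitions the agents with peaks in $A$ into groups that are consecutive in sorted order. For a group $G$, let $y_G$ be a median peak, and define
$$\operatorname{med}(G)=\sum_{i\in G}|x_i-y_G|,\qquad w(G)=\operatorname{diam}(G)+\frac{\operatorname{med}(G)}{M}.$$
The *weight* of a clustering $P$ is $w(P)=\sum_{G\in P}w(G)$. Splitting a group does not increase the weight. An optimal solution gives a clustering $Q$ of $[0,1]$ with $|Q|\le K$ and $w(Q)\le2\,\mathrm{OPT}$.

**Lemma 4.** *Let $x$ be regular at scale $\ell$, let $P$ be a clustering of $A$, and let $\theta$ be uniform. Under $f_{\ell,\theta}$, the agents in $A$ pick at most $|P|+4+X$ points, where $X$ is a nonnegative integer with $\mathbb E_\theta[X]\le10\,w(P)/\ell$. If $A=[0,1]$, the term $4$ can be omitted.*

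*Proof.* Call a hub *inner* if its interval $I$ satisfies $I\cap[0,1]\subseteq A$. The agents in $A$ pick at most two other hubs at each end of $A$.

If the triple of an inner hub's interval contains a median $y_G$, pair the hub with one such group. The triples are disjoint, so no group is paired twice. By (R1), the interval of an unpaired inner hub contributes at least $M\ell/4$ to $\sum_G\operatorname{med}(G)$. So there are at most $4\sum_G\operatorname{med}(G)/(M\ell)$ unpaired inner hubs.

A *break* is the midpoint of two consecutive menu points that are not both hubs. If the convex hull of $G$ contains $s_G$ breaks, then $G$ picks at most $1+s_G$ points other than hubs. If $G$ is paired, then $y_G$ is within $2\ell$ of $S$, so the agent there picks a hub, and the bound improves to $s_G$. We may therefore take $X$ to be $\sum_Gs_G$ plus the number of unpaired inner hubs.

Every break has the form $(z+\varphi(z))/2$, where $z$ is a grid point and $\varphi(z)$ is one of five points: $z+\ell$, the nearest hub to the left of $z$, the nearest hub to its right, the first peak after $z$, or the first peak after $z-\ell$. Each of these functions is nondecreasing and does not depend on $\theta$. So for each of them, the values of $z$ that put the midpoint in the hull of $G$ lie in an interval of length $2\operatorname{diam}(G)$. It follows that $\mathbb E_\theta[s_G]\le10\operatorname{diam}(G)/\ell$. □

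The next lemma shows that the cost is large only if it pays to form groups of large total weight. Put $\beta=2100$.

**Lemma 5.** *Let $x$ be regular at scale $\ell$, and let $P$ minimize $w(P)+\beta\ell|P|$ among clusterings of $A$. Then $B_\ell(A)\lesssim M^2(w(P)+\ell)$.*

*Proof.* Let $r_G=(\operatorname{med}(G)+M\ell)/|G|$, and call $G$ *large* if $64r_G\le\ell$.

Suppose $G$ is large, and take a power of two $r\in[32r_G,64r_G)$. At least half of its peaks are within $2r_G$ of $y_G$. Some dyadic interval of length $r$ contains at least $|G|/4\ge8M\ell/r$ of these peaks, and is dense by (R2). By (P),
$$\text{some kept } I_G \text{ has } |I_G|<64r_G \text{ and lies within } 258r_G \text{ of } y_G. \tag{2}$$

*A bound for all groups.* The $g$-terms of a large group sum to at most $\operatorname{med}(G)+258r_G|G|$, by (2). Those of any other group sum to at most $7\ell|G|\le448r_G|G|$. By (R2), $G$ has at most $6M(\operatorname{diam}(G)/\ell+2)$ remote agents, each with at most $18M$ nonzero $h$-terms. Hence
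$$\sum_{i\in G}b_i\lesssim M^2(w(G)+\ell). \tag{3}$$

Call $G$ *quiet* if it has a neighbor in $P$ on each side, and all three groups have weight below $\ell$. At most $2+3w(P)/\ell$ groups are not quiet, so (3) suffices for them.

Now let $G$ be quiet, so that $r_G<2M\ell/|G|$. Let $\Delta$ be the distance from $y_G$ to the median of either neighbor. Merging the two groups adds at most $\Delta+|G|\Delta/M$ to the weight. By optimality of $P$,
$$\Delta\,(1+|G|/M)\ge\beta\ell. \tag{4}$$

*Quiet large groups.* Here $|G|\ge64M$, so (4) gives $\Delta\ge\beta r_G/4>516r_G$. The balls of radius $258r_G$ around the medians of these groups are therefore disjoint and contained in $A$. Each point in such a ball is closer to $y_G$ than to any other median.

Let $c$ be the hub of $I_G$. By (R1), at least $M\ell/(256r_G)\ge|G|/512$ peaks in the ball lie on the closed side of $c$ away from $y_G$. Each is at distance at least $|c-y_G|$ from the median of its own group. The $g$-terms of $G$ sum to at most $\operatorname{med}(G)+|G||c-y_G|$. Since the balls are disjoint, the total over quiet large groups is at most $513M\,w(P)$. Their $h$-terms vanish, because their peaks are within $\ell+258\ell/64<6\ell$ of $S$.

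*Other quiet groups.* Here $|G|<128M$, so (4) gives $\Delta>16\ell$. All other peaks are thus more than $14\ell$ from the hull of $G$, and the $h$-terms of $G$ sum to at most $|G|^2\operatorname{diam}(G)$. If a hub is within $7\ell$ of a member of $G$, its interval contains only peaks of $G$. By (R1) the hub then lies in the hull of $G$. So each $g$-term is at most $\operatorname{diam}(G)$, and $\sum_{i\in G}b_i\lesssim M^2w(G)$. □

Write $c(\ell)=\nu_\ell([0,1])$. For an absolute constant $C_2$,
$$c(\ell)\le C_2M^2(T+K\ell). \tag{5}$$
Indeed, unless $c(\ell)\lesssim M\ell$, Lemma 2 gives $B_\ell([0,1])\ge c(\ell)/2$ with probability at least $7/8$. Some such profile is also regular and has $\mathrm{OPT}\le4T$. Apply Lemma 5 to it, using $w(P)\le w(Q)+\beta\ell K$.

### 3.4 Choosing the Scales

*Proof of Theorem 1.* We bound the probability of exceeding the budget by $7\delta$, over $x$ and a uniform $\theta$. Our cost bounds hold for every $\theta$. It then suffices to fix the best $\theta$ and rescale $\delta$. The statement about truncation follows from Lemma 1 and Markov's inequality.

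Let $R$ be the least power of two with $R\ge20\beta/\delta$. For a large constant $C_3$, put
$$J=\Big\lceil\sqrt{\ln K/\ln R}\,\Big\rceil,\qquad\Gamma=K^{1/J},\qquad U=C_3M^2R^{J+1}T/\delta.$$
Both $\Gamma$ and $R^{J-1}$ are at most $\exp(\sqrt{\ln K\ln R})$. It is therefore enough to achieve expected cost at most $4\Gamma U$.

Start at the scale in $[T/K,2T/K)$, where $c(\ell)\le U$ by (5). Multiply the scale by $R$ for as long as $c(\ell)$ stays at most $U$.

Suppose we reach a scale $\ell\ge20T/\delta$ with $c(\ell)\le U$. Then we use $f_{\ell,\theta}$. Apply Lemma 4 to $Q$, and recall that $X$ is an integer. The budget is exceeded with probability at most $\delta+20T/\ell\le2\delta$.

Otherwise, there is a scale $\ell_0<20T/\delta$ with $c(\ell_0)\le U<c(R\ell_0)$. By (5), $c(R^{J+1}\ell_0)\le KU=\Gamma^JU$. So there is a first $j\in\{1,\dots,J\}$ with $c(R^{j+1}\ell_0)\le\Gamma c(R^j\ell_0)$. Put $\ell=R^j\ell_0$ and $V=R^JT/\delta^2$. Then
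$$c(\ell)>U\ge C_3M^2V,\qquad c(R\ell)\le\Gamma c(\ell),\qquad\ell\le20\delta V.$$

By Lemma 2, every atom of $\nu_\ell$ has mass at most $U$. Cutting from the left gives at least $c(\ell)/(3U)$ disjoint intervals with $\nu_\ell$-mass in $[U,2U]$. One of them, $A$, satisfies
$$\nu_\ell(A)\ge U\qquad\text{and}\qquad\nu_{R\ell}(A)\le3\Gamma U.$$

*The mechanism.* Use the posts of $f_{R\ell,\theta}$ inside $A$, those of $f_{\ell_0,\theta}$ outside $A$, and the two endpoints of $A$. Each new cell lies in a cell of the corresponding mechanism, and is free if that cell is free.

An agent's pick in the corresponding mechanism either remains on the menu or lies beyond an endpoint of $A$. So her cost does not increase, and the expected social cost is at most $c(\ell_0)+\nu_{R\ell}(A)\le4\Gamma U$.

*The facility count.* Picks change only in the closures of the at most four cells adjacent to the endpoints of $A$. These contain at most 12 menu points. Split $Q$ at the endpoints of $A$, which adds at most two groups, and let $Q_A$ be its part inside $A$. Let $P$ be the clustering of $A$ from Lemma 5 at scale $\ell$. By optimality,
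$$|P|\le|Q_A|+\frac{2\,\mathrm{OPT}-w(P)}{\beta\ell}.$$

Apply Lemma 4 to $P$ at scale $R\ell$, and to the two outer parts of $Q$ at scale $\ell_0$. On profiles regular at these scales,
$$|f(x)|\le K+26+\frac{2\,\mathrm{OPT}-w(P)}{\beta\ell}+X_{\rm in}+X_{\rm out}, \tag{6}$$
where $\mathbb E_\theta[X_{\rm in}]\le10w(P)/(R\ell)$ and $\mathbb E_\theta[X_{\rm out}]\le20\,\mathrm{OPT}/\ell_0$.

By Lemmas 2 and 3 and the inequalities of Markov and Chebyshev, with probability at least $1-7\delta$ the profile is regular at $\ell_0$, $\ell$ and $R\ell$, and
$$\mathrm{OPT}\le\frac T\delta,\qquad B_\ell(A)\ge\frac U2,\qquad X_{\rm in}\le\frac{w(P)}{2\beta\ell},\qquad X_{\rm out}\le\frac{20V}{\ell}.$$
In this event, (6) gives
$$\ell\,(|f(x)|-K)\le300V-\frac{w(P)}{2\beta}.$$
Lemma 5 gives $w(P)+\ell\gtrsim U/M^2\ge C_3V$, and $\ell\le10V$. The right side is therefore negative when $C_3$ is large. □

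## 4 A Matching Lower Bound

To leave an agent unserved, a strategy-proof mechanism must withhold a whole neighborhood of her peak. This is expensive when nearby peaks are much more likely than her own.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $K$ and all $n\ge K^2$, some i.i.d. distribution with $T>0$ has the following property. Every strategy-proof $f$ with $\Pr[|f(x)|\le K]\ge1/2$ satisfies*
$$\mathbb E[\mathrm{SC}(f)]\ge e^{c\sqrt{\ln K}}\,T.$$

*Proof.* Let $J=\lfloor\frac13\sqrt{\log_2K}\rfloor$ and $\kappa=2^J$. Put $q_j=\kappa^{2J+j}$ for $0\le j\le J$, and $q=\sum_jq_j$. Then $q\le2q_0^{3/2}\le2K^{1/3}$.

Divide $[0,1]$ into $L=K-q+q_0/2$ equal *districts*. Let $t_j=(3/2)^j\eta$, where $\eta>0$ is chosen so that $t_J\le1/(4L)$. Each agent draws a uniformly random district. With probability $q_j/n$ she is an *outlier of level $j$*, located $t_j$ to the right of its center. With the remaining probability she is at the center. The support has more than $K$ points, so $T>0$.

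*The optimum.* Let $N$ be the number of outliers. Call a profile *typical* if $|N-q|\le q_0/8$ and at least $5q_0/8$ outliers have level $0$. By Chebyshev's inequality, this fails with probability $O(q_0^{-1/2})$.

Place facilities at all centers and at the $K-L$ outliers of highest level. This leaves at most $(N-q+q_0/2)_+$ outliers unserved. In a typical profile they all have level $0$, and the cost is at most $q_0\eta$. The other profiles contribute $O(t_J(\sqrt{q_0}+\sqrt q))$ to the expectation. Since $t_J\le q_0^{1/4}\eta$, we obtain $T\lesssim q_0\eta$.

*The mechanism.* With probability $1-o(1)$, the profile is typical, each center holds at least $\kappa$ agents, and no district has two outliers. The last claim uses $q^2/L\to0$. With probability at least $1/3$, these events hold and also $|f(x)|\le K$. There are then $L+N\ge K+3q_0/8$ occupied points, at most two per district. So at least $3q_0/16$ districts have fewer facilities than occupied points.

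Call an outlier of level $j$ *stranded* if her cost is at least $3t_j/4$, and consider one of these districts. If no facility is within $\eta/4$ of its center, the agents there pay at least $\kappa\eta/4$ in total. Otherwise that facility is the only one in the district, and the district has a stranded outlier. Let $s_j$ be the expected number of stranded outliers of level $j$, and let $\mathcal C=\mathbb E[\mathrm{SC}(f)]$. Then
$$\frac{q_0}{16}\le\frac{4\mathcal C}{\kappa\eta}+\sum_{j=0}^Js_j. \tag{7}$$

Clearly $s_J\le4\mathcal C/(3t_J)$. Suppose agent $i$ is stranded at level $j<J$. By strategy-proofness, her peak is at distance at least $3t_j/4$ from $O_i(x_{-i})$. The level-$(j+1)$ point of her district is only $t_j/2$ away, so there she would pay at least $\eta/4$. That point is $\kappa$ times as likely, independently of $x_{-i}$. Hence $\sum_{j<J}s_j\le4\mathcal C/(\kappa\eta)$.

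Since $\kappa\eta\ge t_J$, (7) gives $\mathcal C\ge q_0t_J/160\gtrsim(3/2)^JT$. □

## 5 A Clock Mechanism for Bounded Densities

The lower bound relies on rapidly varying probabilities. When densities are bounded above and below, we need neither a relaxed budget nor knowledge of the prior. From here on, $d=n-K$.

**Theorem 3.** *For all $n>K$, there is a strategy-proof $K$-facility mechanism $f$ such that, whenever every $\mathcal D_i$ has a density on $[0,1]$ with values in $[1/\Lambda,\Lambda]$, both $\mathbb E[\mathrm{SC}(f)]$ and $T$ are $\Theta(d^2/(nK))$. The implied constants depend only on $\Lambda$.*

For $K<5$, a constant rule gives the upper bound. For $K\ge5$, let $m=\lfloor(K-3)/2\rfloor$.

**Definition 3** (Clock mechanism). *The anchors are $0$, $1$ and the reports of agents $1,\dots,m$. The other agents are bidders. At price $p\ge0$, the menu is $[0,1]$ with the hole $(a,\min(a+p,a'))$ removed from each gap $(a,a')$ between consecutive anchors. Each bidder picks her nearest menu point, with ties broken to the left. Let $F(p)$ be the set of anchors and picks. The outcome is $F(p^*)$, where $p^*$ is the least price with $|F(p)|\le K$.*

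The number of picks inside a gap $(a,a')$ is the number of distinct bidder reports in $(a+p,a')$, plus one if $a+p<a'$ and some bidder reports in $(a+p/2,a+p]$. This number is nonincreasing and right-continuous in $p$, and is zero at $p=1$. Hence $p^*$ exists.

**Lemma 6.** *The clock mechanism is strategy-proof.*

*Proof.* Agents $1,\dots,m$ have zero cost. Suppose that bidder $i$ misreports, the clock stops at $p$, and she obtains a strictly better facility $y$. Then $y$ is not on the menu at the truthful price $p^*$. So $p<p^*$, and $x_i$ and $y$ lie in the same hole at price $p^*$, say in the gap $(a,a')$.

Let $F^-(\sigma)$ be the set of anchors and other bidders' picks at price $\sigma$. For $\sigma\in[p,p^*)$, we have $|F^-(\sigma)|\le|F^-(p)|\le K$, while adding her truthful pick gives more than $K$ points. So $|F^-(\sigma)|=K$, and her truthful pick is not in $F^-(\sigma)$. In particular, $y\in F^-(p)$. No gap's count can increase, so each gap's count is constant on $[p,p^*)$.

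Take $\sigma=\max(x_i,y)-a$, which lies in $[p,p^*)$. The sets $F^-(p)$ and $F^-(\sigma)$ agree on $(a+\sigma,a')$, and the first contains $y\in(a,a+\sigma]$. So the second must contain $a+\sigma$. But her truthful pick at price $\sigma$ is $a$ or $a+\sigma$, and both are in $F^-(\sigma)$. This is a contradiction. □

*Proof of Theorem 3.* In this proof, constants may depend on $\Lambda$. Let $v_i$ be the distance from bidder $i$ to the nearest anchor weakly to her left. Her cost is at most $v_i$, and is zero if $v_i\ge p^*$.

Since $\Pr[v_i>t]\le(1-t/\Lambda)^m$, we have $\mathbb E[\mathrm{SC}(f)]=O(n/K)$. This proves the upper bound when $d\ge\varepsilon n$, for any constant $\varepsilon>0$. So assume that $d<\varepsilon n$ with $\varepsilon$ small. Then $m=\Omega(n)$.

Let $W_i$ be the $(d+2)$-th smallest value $v_j$ among the other bidders, of whom there are at least $n/2$. A bidder with $v_j\le p/2$ picks an anchor, so $p^*\le2W_i$. Given the anchors, $v_i$ is independent of $W_i$ and has density at most $\Lambda(m+1)$. Her expected cost is therefore $O(n\,\mathbb E[W_i^2])$.

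Let $\psi(t)=\sum\min(t,a'-a)$, summed over gaps. This is the measure of the points within distance $t$ to the right of an anchor. We have $\mathbb E[\psi(1/m)]\ge1-e^{-1/\Lambda}$, and moving one anchor changes $\psi(1/m)$ by at most $1/m$. By McDiarmid's inequality, $\psi(1/m)=\Omega(1)$ except with probability $e^{-\Omega(n)}$.

For such anchors, concavity gives $\psi(t)=\Omega(nt)$ for $t\le1/m$. A Chernoff bound then gives $\Pr[W_i>t]\le e^{-\Omega(n^2t)}$ for $C'd/n^2\le t\le1/m$, where $C'$ is a constant. This range is nonempty when $\varepsilon$ is small. As $W_i\le1$, we get $\mathbb E[W_i^2]=O(d^2/n^4)$, and so $\mathbb E[\mathrm{SC}(f)]=O(d^2/n^2)$.

It remains to bound $T$ from below. The expected number of agents with $\gamma_i\le u$ is at most $2\Lambda n^2u$. Taking $u=d/(4\Lambda n^2)$ and using (1),
$$T\ge\frac{d^2}{16\Lambda n^2}. \tag{8}$$
This suffices if $n\le96\Lambda K$. Otherwise, divide $[0,1]$ into $6K$ equal bins. By Chebyshev's inequality, each holds at least $n/(12\Lambda K)$ peaks with probability at least $3/4$. All but $3K$ bins are at distance at least $1/(6K)$ from every optimal facility. Hence $T=\Omega(n/K)$. □

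## 6 Limits of Neural Network Mechanisms

MoulinNet and RegretNet-nm compute continuous maps $[0,1]^n\to\mathbb R^K$, whatever their size and weights. We show that continuity alone is costly on the uniform distribution.

**Theorem 4.** *Let the peaks be i.i.d. uniform on $[0,1]$, and let $f:[0,1]^n\to\mathbb R^K$ be continuous. If $\sum_i\mathrm{rgt}_i(f)\le d^2/(64n^2)$, then*
$$\mathbb E[\mathrm{SC}(f)]\gtrsim\frac{d}{n\ln^2n}.$$

For $n=K+1$, the hypothesis permits total regret equal to a constant fraction of $T=\Theta(1/n^2)$. The cost is nevertheless $\Omega(K/\log^2K)$ times that of the clock mechanism. This is tight up to the logarithms, since a percentile rule that skips one interior agent has expected cost $1/(2(n+1))$.

The idea is that a continuous mechanism cannot move a facility across a hole in an agent's option set as her report varies. This limits how many holes she can face, and so how often she can cheaply be made to share a facility.

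*Proof.* By (8), we may assume that $n$ is large. Let $\mathcal C=\mathbb E[\mathrm{SC}(f)]$. Let $Y\ge d$ be the number of unmatched agents, with facilities counted with multiplicity. Put $s=\varepsilon/(n\ln^2n)$ for a small constant $\varepsilon$, and define
$$H_i=\{t\in[0,1]\setminus O_i(x_{-i}):\ |t-x_j|\le s\text{ for some }j\ne i\}.$$
We write $|H_i|$ for its Lebesgue measure.

*Step 1: unmatched agents.* Each unmatched agent $i$ is of at least one of three kinds.

- She has $\gamma_i>s$. By (1), the expected number of these agents is at most $2\mathcal C/s$.
- She has $x_i\in O_i(x_{-i})$. Her regret then equals her cost, which is at least $\gamma_i/2$. With $u=d/(8n^2)$, the expected number of these agents is at most $2n^2u+(2/u)\sum_i\mathrm{rgt}_i(f)\le d/2$.
- She has $x_i\in H_i$. Since $H_i$ depends only on $x_{-i}$, this has probability $\mathbb E|H_i|$.

Thus
$$\mathbb E[Y]\le\frac{2\mathcal C}s+\frac d2+\sum_i\mathbb E|H_i|. \tag{9}$$

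*Step 2: bins.* Divide $[0,1]$ into $\lfloor n/\ln n\rfloor$ bins of equal length $\lambda$. Call $x$ *crowded* if some bin holds more than $20\ln n$ peaks. By a Chernoff bound, this has probability at most $n^{-20}$. If $x$ is not crowded, $H_i$ has measure at most $w_1=120s\ln n$ in each bin.

Let $p_i(w)$ be the number of bins in which $H_i$ has measure at least $w$, and let $w_0=n^{-4}$. Then
$$\sum_i\mathbb E|H_i|\le\frac2{n^2}+\int_{w_0}^{w_1}\sum_i\mathbb E[p_i(w)]\,\mathrm dw. \tag{10}$$

*Step 3: continuity.* Fix $w\in[w_0,w_1]$. Let $\Sigma_x$ be the union of the closed segments that join matched agents to their facilities. Define a measure $\alpha_x$ on $[0,1]$ with density $1/w$ on $\Sigma_x$, and with a unit atom at each unmatched agent and unmatched facility. Its total mass satisfies
$$\|\alpha_x\|\le\min(1,\mathrm{SC}(f))/w+2Y.$$

Fix $i$ and $x_{-i}$. Order the bins counted by $p_i(w)$ from left to right, and group them into $\lfloor p_i(w)/3\rfloor$ consecutive triples. The convex hull of a triple is a *window*. Its *middle* is the part strictly between its two end bins. The windows are disjoint, and each middle has at least a third of the length of its window.

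We claim that if $z$ is in the middle of a window $W$ and $z'\notin W$, then
$$\alpha_{(z,x_{-i})}(W)+\alpha_{(z',x_{-i})}(W)\ge1. \tag{11}$$

Suppose not. Then $W$ contains no unmatched agent or facility in either profile, and the two sets $\Sigma$ cover measure less than $w$ in $W$. So we can choose points $t<t'$ of $H_i$, one in each end bin, that avoid both sets.

In each profile, a matched pair lies entirely inside $(t,t')$ or entirely outside it. So this interval contains equally many agents and facilities. It contains one more agent under $z$ than under $z'$. However, no report of agent $i$ puts a facility at $t$ or $t'$. By the intermediate value theorem, it contains the same number of facilities under both reports. This contradiction proves (11).

*Step 4: averaging.* Average (11) over $z$ uniform in the middle of $W$ and $z'$ uniform in $[0,1]$, and sum over the windows. The events $z'\in W$ have total probability at most $1$. Also, $|W|\ge\max(\lambda,|t-z|)$ for $t,z\in W$. Hence
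$$\Big\lfloor\frac{p_i(w)}3\Big\rfloor\le1+\mathbb E_{x_i}\left[\|\alpha_x\|+3\int\frac{\mathrm d\alpha_x(t)}{\max(\lambda,|t-x_i|)}\right].$$

If $x$ is not crowded, summing bin by bin gives, for every $t$,
$$\sum_i\frac1{\max(\lambda,|t-x_i|)}\lesssim n\ln n.$$
This sum is always at most $n^2$, and $\|\alpha_x\|\le n^4+2n$, so crowded profiles contribute $o(1)$. Summing over $i$ and using $Y\ge1$,
$$\sum_i\mathbb E[p_i(w)]\lesssim n\ln n\,\big(\mathcal C/w+\mathbb E[Y]\big).$$

Substituting in (10) gives
$$\sum_i\mathbb E|H_i|\lesssim n\ln^2n\cdot\mathcal C+\varepsilon\,\mathbb E[Y]+n^{-2}.$$
Choose $\varepsilon$ so that the second term contributes at most $\mathbb E[Y]/4$ to (9). Since $\mathbb E[Y]\ge d$, we conclude that $d\lesssim n\ln^2n\cdot\mathcal C$. □

**An example with five agents.** Discontinuity already helps for $n=5$ and $K=4$, one of the settings tested by Golowich et al. [2018]. Sort the reports, and open facilities at $x_{(1)}$, $x_{(3)}$ and $x_{(5)}$. Open the fourth at $x_{(2)}$ if $x_{(3)}-x_{(1)}\ge x_{(5)}-x_{(3)}$, and at $x_{(4)}$ otherwise.

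An agent with positive cost lies strictly inside one of these two intervals. She can gain only if her own report inside it is served. Such a report leaves the comparison unchanged, so the rule is strategy-proof.

For uniform peaks, the six spacings are normalized independent exponentials. The shorter interval therefore has expected length $\frac16\int_0^\infty(1+t)^2e^{-2t}\,\mathrm dt=5/24$. The unserved agent is uniform within it, and pays a quarter of its length on average. The expected cost per agent is $1/96$.

| Percentile | MoulinNet | RegretNet-nm | Rule above | Optimum |
|---|---|---|---|---|
| 0.0171 | 0.0188 | 0.0177 | **0.0104** | 0.0083 |

Table 1: Cost per agent for $n=5$, $K=4$ and uniform peaks. The entries not in bold are the estimates reported by Golowich et al. [2018]. Thach et al. [2025] report $0.0085$ for a mechanism with positive regret.

## 7 Conclusion

Under product distributions, and with a budget that holds with high constant probability, the price of deterministic strategy-proofness is $\exp(\Theta(\sqrt{\log K}))$. For densities bounded above and below it is constant, even with a hard budget. Continuous mechanisms can lose a factor nearly linear in $K$, so learning near-optimal mechanisms calls for architectures that make discrete choices. Menu mechanisms are a candidate, since they are strategy-proof for all parameter values.

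It remains open whether an expected-cost guarantee holds with a hard budget for all product distributions. It would also be interesting to determine how many samples are needed to learn the mechanism of Theorem 1.

## References

[Arora, 1998] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[Auricchio and Zhang, 2024] G. Auricchio and J. Zhang. The k-facility location problem via optimal transport: A Bayesian study of the percentile mechanisms. arXiv:2407.06398, 2024.

[Aziz *et al.*, 2026] H. Aziz, S. Mackenzie, and M. Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

[Barberà and Peleg, 1990] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7(1), 1990.

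[Fotakis and Tzamos, 2014] D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2(4), 2014.

[Fotakis and Tzamos, 2016] D. Fotakis and C. Tzamos. Strategyproof facility location for concave cost functions. *Algorithmica*, 76(1), 2016.

[Golowich *et al.*, 2018] N. Golowich, H. Narasimhan, and D. C. Parkes. Deep learning for multi-facility location mechanism design. In *IJCAI*, 2018.

[Hartline and Roughgarden, 2008] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.

[Jain and Vazirani, 2001] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2), 2001.

[Jia, 2026] J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

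[Lu *et al.*, 2010] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *EC*, 2010.

[Mettu and Plaxton, 2003] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[Milgrom and Segal, 2020] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128(1), 2020.

[Moulin, 1980] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 35(4), 1980.

[Procaccia and Tennenholtz, 2013] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

[Sui *et al.*, 2013] X. Sui, C. Boutilier, and T. Sandholm. Analysis and optimization of multi-dimensional percentile mechanisms. In *IJCAI*, 2013.

[Thach *et al.*, 2025] N. Thach, F. Liu, H. Zhou, and H. Chan. Large language models for multi-facility location mechanism design. arXiv:2503.09533, 2025.
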